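\documentclass[reqno,11pt]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{defn}[lem]{Definition}
\newtheorem{rem}[lem]{Remark}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathrm{E}}
\def\P{\mathrm{P}}
\def\F{\mathcal{F}}
\def\cL{\mathcal{L}}
\newcommand{\noi}{\noindent}
\newcommand{\wt}{\widetilde}
\newcommand{\tolaw}{\stackrel{law}{\longrightarrow}}

\begin{document}

\title{A short proof of consistency and asymptotic normality of quasi-MLE
for quadratic ARCH model with long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grublyt\.e, Surgailis and \v Skarnulis showed that quasi-maximum likelihood
estimators of a five-parameter quadratic ARCH model with long memory are
consistent if the observations have three finite moments and asymptotically
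normal if they have five. We give a short proof of their theorems, for both
infinite and finite past. The volatility is the norm of an $\ell^2$-valued
affine function of the observations, so all the necessary bounds on the
likelihood follow from one estimate for a linear series. A single argument
gives identifiability and nondegeneracy of the information matrix. The proof
uses four moments of the observations, and a brief supplement shows that four
moments of the innovations suffice.
\end{abstract}

\noi {\it Keywords:} quadratic ARCH process; long memory; quasi-maximum
likelihood; identifiability; moment conditions

\section{Introduction}

The Generalized Quadratic ARCH (GQARCH) model of Doukhan et al.~\cite{douk} and
Grublyt\.e and \v Skarnulis~\cite{gru} is
\begin{equation}\label{model}
r_t=\zeta_t\sigma_t,\qquad
\sigma_t^2=\omega^2+\Big(a+\sum_{j=1}^\infty b_jr_{t-j}\Big)^2
+\gamma\sigma_{t-1}^2,
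\end{equation}
with standardized i.i.d.\ innovations $\zeta_t$. It belongs to the quadratic
ARCH class of Sentana~\cite{sen}. Like the LARCH model of Robinson~\cite{rob},
it allows long memory in $\{r_t^2\}$, but for $\omega>0$ its volatility stays
away from zero. Throughout, $b_j=cj^{d-1}$ with $0<d<1/2$, and the unknown
parameter is $\theta=(\gamma,\omega,a,d,c)$.

Quasi-maximum likelihood (QML) estimation of $\theta$ was studied by Grublyt\.e,
Surgailis and \v Skarnulis~\cite{gss}, following the work of Beran and
Sch\"utzner~\cite{bera} on the LARCH model. Theorems 4.1 and 4.2 of \cite{gss}
(we use the numbering of the arXiv version) give consistency of three QML
estimators when $\E|r_t|^3<\infty$, and asymptotic normality of two of them when
$\E|r_t|^5<\infty$. We know of no other proof. The general results of Straumann
and Mikosch~\cite{stra} concern recursions with finitely many lags, and those of
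Bardet and Wintenberger~\cite{bw} require summable Lipschitz coefficients,
whereas here $\sum_jb_j=\infty$. Bardet~\cite{bard} allows long memory under
four moments, but for a least squares estimator in the LARCH model.

The present paper proves both theorems of \cite{gss} by a shorter argument. Its
outer frame is the classical one: a uniform ergodic theorem, a Taylor expansion
of the score and a martingale central limit theorem. We use it in the form given
in \cite{stra}, which needs no third derivatives. The real work in \cite{gss}
lies in the lemmas that make this frame applicable, and we replace it as
follows.

\begin{enumerate}
\item In \cite{gss} the likelihood is treated as a function of $\sigma_t^2$,
which is quadratic in the data. This leads to Fa\`a di Bruno expansions, to
moment bounds for their terms parameter by parameter, to their finite past
counterparts, and to a separate computation of the rate at which the score is
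approximated. We write $\sigma_t(\theta)=|v_t(\theta)|$, where
$v_t(\theta)\in\ell^2$ is {\it affine} in the data. As a function of $v_t$, the
likelihood has first and second derivatives bounded by $C(1+r_t^2)$. All the
bounds, including the rate, then follow from the chain rule and one summation by
parts.

\item In \cite{gss} identifiability and nondegeneracy of the information matrix
are obtained by two computations with martingale projections. We deduce both at
once from the fact that an affine form in the observations can keep a constant
sign only if its coefficients are summable.
\end{enumerate}

The first device has a precursor in the bound on $\nabla\sigma_t^2/\sigma_t$
obtained in \cite{gss} from the Cauchy inequality. The second starts by
isolating the last innovation, as is done in \cite{gss} and, for GARCH models,
in \cite{berk}. Summation by parts is used just as in the theory of Dirichlet
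series.

Sec.~2 describes the stationary solution and states the three classical results
we rely on. The estimators are introduced in Sec.~3. Sec.~4 contains the
theorems and the lemmas behind them, and Sec.~5 the proofs. For simulations of
the same estimators see \cite{gss}.

\section{Properties of stationary solution}

Put $\F_t:=\sigma(\zeta_s,s\le t)$ and $\|\xi\|_p:=(\E|\xi|^p)^{1/p}$.
Euclidean, Hilbert and operator norms are all written $|\cdot|$. Constants $C$
are nonrandom and do not depend on time or summation indices.

\begin{defn}\label{stat}
A stationary solution of \eqref{model} is a stationary ergodic martingale
difference sequence $\{r_t,\F_t,t\in\Z\}$ such that $\E r_t^2<\infty$ and
$r_t=\zeta_t\sigma_t$, where $\sigma_t\ge0$ and
$\sigma_t^2=\sum_{\ell\ge0}\gamma^\ell\{\omega^2+(a+\sum_{j\ge1}b_j
r_{t-\ell-j})^2\}$. The inner series converge in $L^2$ and the outer one in
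$L^1$.
\end{defn}

Such a solution exists when $\sum_jb_j^2<1-\gamma$, see \cite{gru}. Note that
$\sigma_t\ge\omega$, and that $\sigma_t$ is $\F_{t-1}$-measurable and hence
independent of $\zeta_t$. Any fixed measurable function of
$(r_t,r_{t-1},\dots)$, for instance $\zeta_t=r_t/\sigma_t$, defines a stationary
ergodic sequence. We apply the following standard facts to such sequences.

\begin{prop}\label{burk}
{\rm (Burkholder's inequality \cite{burk} combined with Minkowski's)}
If $\{\xi_t\}$ is a stationary martingale difference sequence in $L^p$, $p\ge2$,
then $\|\xi_1+\dots+\xi_n\|_p\le C_p\,n^{1/2}\|\xi_1\|_p$.
\end{prop}

\begin{prop}\label{erg}
{\rm (\cite{rao}; see \cite[Thm.~2.7]{stra})}
Let $\{f_t\}$ be a stationary ergodic sequence of random continuous functions
from a compact set $K\subset\R^5$ to $\R^k$, with $\E\sup_K|f_0|<\infty$. Then
$\E f_0$ is continuous and $\sup_K|n^{-1}\sum_{t=1}^nf_t-\E f_0|\to0$ a.s.
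\end{prop}

\begin{prop}\label{clt}
{\rm (\cite[Thm.~23.1]{bill} and the Cram\'er--Wold device)}
If $\{\xi_t\}$ is a stationary ergodic square integrable martingale difference
sequence in $\R^k$, then
$n^{-1/2}\sum_{t=1}^n\xi_t\tolaw N(0,\E\xi_0\xi_0^T)$.
\end{prop}

\section{QML estimators}

\noi{\bf Assumption (A)} \ The $\zeta_t$ are i.i.d.\ with mean $0$ and
variance $1$.

\medskip

\noi{\bf Assumption (B)} \ The parameter $\theta=(\gamma,\omega,a,d,c)$ ranges
over a compact subset $\Theta$ of
$$
\mathcal O:=(0,1)\times(0,\infty)\times\R\times(0,1/2)\times(0,\infty).
$$
The sequence $\{r_t\}$ is a stationary solution of \eqref{model} for a value
$\theta_0=(\gamma_0,\omega_0,a_0,d_0,c_0)$ in the interior of $\Theta$.

\medskip

Every parameter set allowed in \cite{gss} is of this kind. For
$\theta\in\mathcal O$, define the variances given infinite past and, when
$t\ge1$, given finite past by
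\begin{align*}
\sigma_t^2(\theta)&:=\sum_{\ell=0}^\infty\gamma^\ell
\big\{\omega^2+(a+cY_{t-\ell}(d))^2\big\},
& Y_t(d)&:=\sum_{j=1}^\infty j^{d-1}r_{t-j},\\
\wt\sigma_t^2(\theta)&:=\sum_{\ell=0}^{t-1}\gamma^\ell
\big\{\omega^2+(a+c\wt Y_{t-\ell}(d))^2\big\},
& \wt Y_t(d)&:=\sum_{j=1}^{t-1}j^{d-1}r_{t-j}.
\end{align*}
We take the version of $Y_t(d)$ that is continuous in $d$; it is constructed in
the proof of Lemma~\ref{lem1}. Note that $\sigma_t=\sigma_t(\theta_0)$. Set
$$
l_t(\theta):=\frac{r_t^2}{\sigma_t^2(\theta)}+\log\sigma_t^2(\theta),\qquad
\wt l_t(\theta):=\frac{r_t^2}{\wt\sigma_t^2(\theta)}
+\log\wt\sigma_t^2(\theta),\qquad L(\theta):=\E l_t(\theta).
$$
The estimators $\widehat\theta_n$, $\wt\theta_n$ and $\wt\theta_n^{(\beta)}$,
$0<\beta<1$, are any measurable minimizers over $\Theta$ of, respectively,
$$
L_n:=\frac1n\sum_{t=1}^nl_t,\qquad
\wt L_n:=\frac1n\sum_{t=1}^n\wt l_t,\qquad
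\wt L_n^{(\beta)}:=\frac1{[n^\beta]}\sum_{t=n-[n^\beta]+1}^n\wt l_t.
$$
The idea of keeping only the last $[n^\beta]$ terms comes from \cite{bera}.
Write $\nabla$ for the column gradient and $\nabla^2$ for the Hessian in
$\theta$, and let
$$
g_t(\theta):=\log\sigma_t^2(\theta),\qquad
B:=\E\big[\nabla g_t(\theta_0)\nabla g_t(\theta_0)^T\big],\qquad
\kappa_4:=\E(\zeta_0^2-1)^2.
$$
By \eqref{score} below, the score $\nabla l_t(\theta_0)$ has covariance matrix
$A=\kappa_4B$. The limit covariance matrix of \cite{gss} is
$\Sigma(\theta_0):=B^{-1}AB^{-1}=\kappa_4B^{-1}$.

\section{Main results}

Assumptions (A) and (B) are in force from now on.

\begin{theorem}\label{thm1}
(i) $\widehat\theta_n\to\theta_0$ a.s.

\noi(ii) If $\E r_t^4<\infty$, then
$n^{1/2}(\widehat\theta_n-\theta_0)\tolaw N(0,\Sigma(\theta_0))$.
\end{theorem}

\begin{theorem}\label{thm2}
(i) If $\E|r_t|^3<\infty$ and $0<\beta<1$, then
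$\E|\wt\theta_n-\theta_0|\to0$ and $\E|\wt\theta_n^{(\beta)}-\theta_0|\to0$.

\noi(ii) If $\E r_t^4<\infty$ and $0<\beta<1-2d_0$, then
$n^{\beta/2}(\wt\theta_n^{(\beta)}-\theta_0)\tolaw N(0,\Sigma(\theta_0))$.
\end{theorem}

These statements contain Theorems 4.1 and 4.2 of \cite{gss}, which assume three
moments in parts (i) and five in parts (ii). The next result is a supplement and
plays no part in their proof. Its hypothesis is just what is needed for
$\Sigma(\theta_0)$ to be finite.

\begin{theorem}\label{thm3}
The condition $\E|r_t|^3<\infty$ can be dropped from Theorem~\ref{thm2}~(i). In
Theorems \ref{thm1}~(ii) and \ref{thm2}~(ii), the condition $\E r_t^4<\infty$
can be replaced by $\E\zeta_t^4<\infty$.
\end{theorem}

The proofs rest on four lemmas. In the Hilbert space $H$ of square summable
sequences of pairs of reals, consider
\begin{align*}
v_t(\theta)&:=\Big(\gamma^{\ell/2}\big(\omega,\ a+cY_{t-\ell}(d)\big)
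\Big)_{\ell\ge0},\\
\wt v_t(\theta)&:=\Big(\gamma^{\ell/2}\big(\omega,\ a+c\wt Y_{t-\ell}(d)\big)
\Big)_{0\le\ell<t},
\end{align*}
the second sequence being continued by zeros. Then
\begin{equation}\label{norm}
\sigma_t(\theta)=|v_t(\theta)|,\qquad\wt\sigma_t(\theta)=|\wt v_t(\theta)|.
\end{equation}
In the first two lemmas, $K\subset\mathcal O$ is a {\it box}, that is, a product
of five compact intervals of positive length, and $D$ is any number with
\begin{equation}\label{D}
\max_{\theta\in K}d<D<1/2.
\end{equation}
For a real or $H$-valued function $f$, let $|f|_K$ be its norm in $C^2(K)$: the
largest of the suprema over $K$ of the norms of $f$ and of its partial
derivatives of orders $1$ and $2$. Put
$$
M_t:=|v_t|_K,\qquad\Delta_t:=|v_t-\wt v_t|_K.
$$
Both variables are $\F_{t-1}$-measurable.

\begin{lem}\label{lem1}
The functions $v_t$ and $\wt v_t$ are a.s.\ of class $C^2$ on $K$. If
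$\E|r_t|^p<\infty$ for some $p\ge2$, then $\|M_t\|_p\le C$ and
$\|\Delta_t\|_p\le Ct^{D-1/2}$ for $t\ge1$.
\end{lem}

\begin{lem}\label{lem2}
(i) $\E\sup_K|l_t|<\infty$. If $\E|r_t|^3<\infty$, then
$\E\sup_K|l_t-\wt l_t|\le Ct^{D-1/2}$.

\noi(ii) If $\E r_t^4<\infty$, then $\E\sup_K|\nabla^2l_t|<\infty$ and
$\E\sup_K|\nabla l_t-\nabla\wt l_t|\le Ct^{D-1/2}$.
\end{lem}

\begin{lem}\label{lem3}
Let $\alpha,w_0,w_1,\dots$ be real numbers with $\sum_jw_j^2<\infty$, and let
$X:=w_0+\sum_{j\ge1}w_jr_{t-j}$. If $\alpha r_t^2+2Xr_t$ is a.s.\ equal to an
$\F_{t-1}$-measurable variable, then $\sum_j|w_j|<\infty$.
\end{lem}

\begin{lem}\label{lem4}
(i) If $\bar\theta\in\Theta$ and $\sigma_t^2(\bar\theta)=\sigma_t^2$ a.s., then
$\bar\theta=\theta_0$.

\noi(ii) If $\lambda\in\R^5$ and $\lambda^T\nabla\sigma_t^2(\theta_0)=0$ a.s.,
then $\lambda=0$.
\end{lem}

\begin{rem}{\rm
The corresponding proofs in \cite{gss} infer $C_1=C_2=0$ from a relation
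$C_1\zeta_t^2+2C_2\zeta_t-C_1=0$ with $\F_{t-1}$-measurable $C_1,C_2$. That
inference requires $\zeta_t$ to take at least three values. Lemma~\ref{lem3}
covers every law allowed by Assumption~(A), including the two-point laws.}
\end{rem}

\section{Proofs}

\noi{\it Proof of Lemma \ref{lem1}.}
Fix $t\in\Z$ and $k\ge1$, and put $S_j:=r_{t-k}+\dots+r_{t-j}$ for $j\ge k$. By
Proposition~\ref{burk}, $\|S_j\|_p\le Cj^{1/2}$. Sum by parts. The boundary term
$(N+1)^{d-1}S_N$ tends to $0$ in $L^2$, so for each $d$, a.s.,
\begin{equation}\label{abel}
\sum_{j\ge k}j^{d-1}r_{t-j}=\sum_{j\ge k}\varphi_j(d)S_j,
\end{equation}
where $\varphi_j(d):=j^{d-1}-(j+1)^{d-1}=(1-d)\int_j^{j+1}x^{d-2}\,{\rm d}x$.
Differentiating $x^{d-2}$ in $d$ only produces powers of $\log x$. Hence
$|\varphi_j|_K\le Cj^{D-2}$ by \eqref{D}, and
$$
\Big\|\sum_{j\ge k}|\varphi_j|_K|S_j|\Big\|_p
\le C\sum_{j\ge k}j^{D-3/2}\le Ck^{D-1/2}.
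$$
Thus the right-hand side of \eqref{abel} converges absolutely in $C^2(K)$ a.s.
The choice $k=1$ gives the continuous version of $Y_t$, and for $t\ge1$ the
choice $k=t$ gives $Y_t-\wt Y_t$. Therefore
\begin{equation}\label{Y}
\big\|\,|Y_t|_K\big\|_p\le C,\qquad
\big\|\,|Y_t-\wt Y_t|_K\big\|_p\le Ct^{D-1/2}.
\end{equation}

We have $|\gamma^{\ell/2}|_K\le C\rho^\ell$ for some $\rho<1$, and
$|fg|_K\le4|f|_K|g|_K$. Adding up the $C^2$ norms of the coordinates gives
\begin{align*}
M_t&\le C\sum_{\ell\ge0}\rho^\ell(1+|Y_{t-\ell}|_K),\\
\Delta_t&\le C\sum_{0\le\ell<t}\rho^\ell|Y_{t-\ell}-\wt Y_{t-\ell}|_K
+C\sum_{\ell\ge t}\rho^\ell(1+|Y_{t-\ell}|_K).
\end{align*}
By \eqref{Y} the first series converges a.s.\ and in $L^p$. So $v_t$ is of class
$C^2$, as is the finite sequence $\wt v_t$, and $\|M_t\|_p\le C$. Finally, since
$t\le(\ell+1)(t-\ell)$ for $0\le\ell<t$,
$$
\|\Delta_t\|_p\le C\sum_{0\le\ell<t}\rho^\ell(t-\ell)^{D-1/2}+C\rho^t
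\le Ct^{D-1/2}. \eqno\Box
$$

\medskip

\noi{\it Proof of Lemma \ref{lem2}.}
Let $H_+\subset H$ be the half-space where the first real coordinate is at least
$\omega_-:=\min_K\omega>0$. It is convex, it contains $v_t(\theta)$ and
$\wt v_t(\theta)$ for $\theta\in K$, and $|v|\ge\omega_-$ on it. In particular,
$M_t\ge\omega_-$. By \eqref{norm},
$$
l_t=F_t(v_t),\qquad\wt l_t=F_t(\wt v_t),\qquad\mbox{where}\quad
F_t(v):=r_t^2|v|^{-2}+\log|v|^2.
$$
The gradient and the Hessian of $F_t$ are
\begin{align*}
F_t'(v)&=2(|v|^{-2}-r_t^2|v|^{-4})\,v,\\
F_t''(v)&=2(|v|^{-2}-r_t^2|v|^{-4})\,I
+4(2r_t^2|v|^{-6}-|v|^{-4})\,v\otimes v.
\end{align*}
On $H_+$ both are bounded in norm by $CW_t$, where $W_t:=1+r_t^2$. Hence $F_t$
and $F_t'$ are $CW_t$-Lipschitz there. With
$\partial_i:=\partial/\partial\theta_i$, the chain rule gives
\begin{align*}
\partial_i\partial_jl_t&=\langle F_t''(v_t)\partial_iv_t,\partial_jv_t\rangle
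+\langle F_t'(v_t),\partial_i\partial_jv_t\rangle,\\
\partial_il_t-\partial_i\wt l_t&=
\langle F_t'(v_t)-F_t'(\wt v_t),\partial_iv_t\rangle
+\langle F_t'(\wt v_t),\partial_i(v_t-\wt v_t)\rangle.
\end{align*}
So on $K$ we have $|l_t|\le C(r_t^2+M_t)$ and
\begin{equation}\label{three}
|l_t-\wt l_t|\le CW_t\Delta_t,\quad
|\nabla^2l_t|\le CW_tM_t^2,\quad
|\nabla l_t-\nabla\wt l_t|\le CW_tM_t\Delta_t.
\end{equation}
By H\"older's inequality, the three products have expectations at most
$$
\|W_t\|_{3/2}\|\Delta_t\|_3,\qquad\|W_t\|_2\|M_t\|_4^2,\qquad
\|W_t\|_2\|M_t\|_4\|\Delta_t\|_4.
$$
It remains to apply Lemma~\ref{lem1} with $p=2,3,4$. \hfill$\Box$

\medskip

\noi{\it Proof of Lemma \ref{lem3}.}
Let $Z$ be the $\F_{t-1}$-measurable variable in question. As $\zeta_t$ is
independent of $(\sigma_t,X,Z)$, Fubini's theorem shows that
$\alpha\sigma_t^2z^2+2X\sigma_tz=Z$ a.s., for almost every $z$ under the law of
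$\zeta_t$. This law is nondegenerate, so there are two such values $z\ne z'$.
Subtracting the two identities gives
$$
2X=-\alpha(z+z')\sigma_t\quad\mbox{a.s.}
$$
Thus $X$ has constant sign. Replacing $(\alpha,X)$ by $(-\alpha,-X)$ if
necessary, assume that $X\ge0$ a.s.

By Assumption (A), there is $\epsilon>0$ with $\P(\zeta_0\ge\epsilon)>0$ and
$\P(\zeta_0\le-\epsilon)>0$. For any $N$, the events
$$
\{w_j\zeta_{t-j}\le-\epsilon|w_j|\},\quad1\le j\le N,\qquad\mbox{and}\qquad
\Big\{\sum_{j>N}w_jr_{t-j}\le0\Big\}
$$
are independent. Each has positive probability, the last one because the sum has
mean zero. Since $\sigma_{t-j}\ge\omega_0$, on their intersection we have
$0\le X\le w_0-\epsilon\omega_0\sum_{j=1}^N|w_j|$ a.s. Hence
$\sum_{j=1}^N|w_j|\le w_0/(\epsilon\omega_0)$ for all $N$. \hfill$\Box$

\medskip

\noi{\it Proof of Lemma \ref{lem4}.}
For a function $f$ of $\theta$, put $\Lambda f:=f(\bar\theta)-f(\theta_0)$ in
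case (i) and $\Lambda f:=\lambda^T\nabla f(\theta_0)$ in case (ii). By
stationarity, $\Lambda\sigma_t^2(\cdot)=0$ a.s.\ for all $t$. We must show that
$\Lambda$ annihilates the five coordinate functions. We have
\begin{align}
\sigma_{t+1}^2(\theta)
&=\omega^2+\gamma\sigma_t^2(\theta)+(a+cY_{t+1}(d))^2\label{rec}\\
&=c^2r_t^2+2\Big(ac+\sum_{j\ge2}c^2j^{d-1}r_{t+1-j}\Big)r_t+Z_t(\theta),
\label{quad}
\end{align}
where $Z_t(\theta)$ is $\F_{t-1}$-measurable. Apply $\Lambda$ to \eqref{quad}.
This can be done term by term, because the $r_s$ are orthogonal with equal
variances and $d\mapsto(j^{d-1})_{j\ge2}$ is a differentiable map from $(0,1/2)$
to $\ell^2$. By Lemma~\ref{lem3}, the sequence
$$
\Lambda(c^2j^{d-1})=
\begin{cases}
\bar c^{\,2}j^{\bar d-1}-c_0^2j^{d_0-1}&\mbox{in case (i)},\\
c_0j^{d_0-1}\big(2\Lambda c+c_0(\Lambda d)\log j\big)&\mbox{in case (ii)}
\end{cases}
$$
is absolutely summable. Since $c$ and $d$ are positive on $\Theta$, this forces
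$\Lambda d=\Lambda c=0$.

Now \eqref{quad} shows that $2c_0(\Lambda a)r_t$ is $\F_{t-1}$-measurable. Its
conditional mean is zero, so it vanishes and $\Lambda a=0$. Then \eqref{rec}
gives $\Lambda(\omega^2)+\sigma_t^2\Lambda\gamma=0$. The variable $\sigma_t^2$
is not a.s.\ constant, for otherwise Lemma~\ref{lem3}, applied to \eqref{quad}
at $\theta_0$, would give $\sum_jj^{d_0-1}<\infty$. Hence
$\Lambda\gamma=\Lambda(\omega^2)=0$, and $\Lambda\omega=0$ because $\omega>0$ on
$\Theta$. \hfill$\Box$

\medskip

\noi{\it Proof of Theorems \ref{thm1} and \ref{thm2}.}
Let $\theta_n$ be one of the three estimators, $J_n$ the criterion it minimizes,
and $m\in\{n,[n^\beta]\}$ the number of terms in $J_n$. Put
$$
\cL_n:=\frac1m\sum_{t=n-m+1}^nl_t.
$$
As a random function, $\cL_n$ has the same law as $L_m$. For
$\widehat\theta_n$ we have $J_n=\cL_n=L_n$. Also, by monotonicity,
\begin{equation}\label{avg}
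\frac1m\sum_{t=n-m+1}^nt^{-s}\le\frac1n\sum_{t=1}^nt^{-s}\le Cn^{-s},
\qquad0<s<1.
\end{equation}

(i) Take a box $K\supset\Theta$. By Lemma~\ref{lem2}~(i) and
Proposition~\ref{erg}, $L$ is continuous and $\sup_\Theta|L_n-L|\to0$ a.s. Hence
$\sup_\Theta|\cL_n-L|\to0$ in probability. For the finite past estimators,
Lemma~\ref{lem2}~(i) and \eqref{avg} give $\E\sup_\Theta|J_n-\cL_n|\to0$.

With $y:=g_t(\theta_0)-g_t(\theta)$ we have
$L(\theta)-L(\theta_0)=\E[e^y-1-y]$, which is positive for $\theta\ne\theta_0$
by Lemma~\ref{lem4}~(i). Since $\Theta$ is compact and
$$
0\le L(\theta_n)-L(\theta_0)\le2\sup_\Theta|J_n-L|,
$$
we get $\theta_n\to\theta_0$, a.s.\ for $\widehat\theta_n$ and in probability
for the other two estimators. As $\Theta$ is bounded, the convergence also holds
in $L^1$.

(ii) Now $\theta_n$ is $\widehat\theta_n$ or $\wt\theta_n^{(\beta)}$. Choose
$D\in(d_0,1/2)$, with $\beta<1-2D$ in the second case. Choose a box
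$K\subset\Theta$ that satisfies \eqref{D} and has $\theta_0$ in its interior.
Differentiating $l_t=r_t^2e^{-g_t}+g_t$, we find that at $\theta_0$
\begin{equation}\label{score}
\nabla l_t=(1-\zeta_t^2)\nabla g_t,\qquad
\nabla^2l_t=(1-\zeta_t^2)\nabla^2g_t+\zeta_t^2\,\nabla g_t\nabla g_t^T.
\end{equation}
The Hessian is integrable by Lemma~\ref{lem2}~(ii). Integrating first over
$\zeta_t$, which is independent of $g_t$, shows that $B$ is finite and
$\E\nabla^2l_t(\theta_0)=B$. By Lemma~\ref{lem4}~(ii), $B$ is positive definite.
Moreover, $\kappa_4<\infty$ because $|\zeta_t|\le|r_t|/\omega_0$. Thus
$\{\nabla l_t(\theta_0)\}$ is a stationary ergodic martingale difference
sequence with covariance $\kappa_4B$, and Proposition~\ref{clt} gives
\begin{equation}\label{sclt}
m^{1/2}\nabla\cL_n(\theta_0)\tolaw N(0,\kappa_4B).
\end{equation}

By part (i), with probability tending to one $\theta_n$ lies in the interior of
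$K$. On this event $\nabla J_n(\theta_n)=0$, so that
\begin{equation}\label{taylor}
\nabla\cL_n(\theta_0)+B_n(\theta_n-\theta_0)=\nabla(\cL_n-J_n)(\theta_n),
\end{equation}
where $B_n:=\int_0^1\nabla^2\cL_n(\theta_0+u(\theta_n-\theta_0))\,{\rm d}u$. For
$\widehat\theta_n$ the right-hand side of \eqref{taylor} is zero. For
$\wt\theta_n^{(\beta)}$ it is $o_p(m^{-1/2})$, since by Lemma~\ref{lem2}~(ii)
and \eqref{avg}
$$
\E\sup_K|\nabla(\cL_n-J_n)|\le Cn^{D-1/2}=o(n^{-\beta/2}).
$$
Proposition~\ref{erg}, applied to $\nabla^2l_t$, and the consistency of
$\theta_n$ give $B_n\to B$ in probability. Now \eqref{sclt} and \eqref{taylor}
yield $m^{1/2}(\theta_n-\theta_0)\tolaw N(0,\kappa_4B^{-1})$. \hfill$\Box$

\medskip

The results of \cite{gss} are now proved. We turn to the supplement.

\medskip

\noi{\it Proof of Theorem \ref{thm3}.}
The function $|v|^{-2}$ is bounded as well as Lipschitz on $H_+$, so
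$\sup_K|l_t-\wt l_t|\le Cr_t^2\min(\Delta_t,1)+C\Delta_t$. The expectation of
this bound tends to zero, because $\E\Delta_t\to0$ and $\{r_t^2\}$ is uniformly
integrable. Hence $\E\sup_\Theta|J_n-\cL_n|\to0$, which was the only use of the
third moment in part (i).

Assume now that $\E\zeta_t^4<\infty$, and keep the notation of part (ii). We
replace $J_n$ by a minorant and show that the two agree at the minimum. Define
$\psi$ by $\psi(0)=\psi'(0)=1$ and $\psi''(y)=\min(e^y,e^{2-y})$. Then $\psi'$
and $\psi''$ are bounded, $\psi(y)>1+y$ for $y\ne0$, and $0<\psi(y)\le e^y$,
with $\psi(y)=e^y$ for $y\le1$. Put
$$
F_t^*(v):=\zeta_t^2\,\psi\big(\log\sigma_t^2-\log|v|^2\big)+\log|v|^2,
$$
and define $l_t^*,\wt l_t^*,J_n^*,L^*$ with $F_t^*$ in place of $F_t$. Then
\begin{equation}\label{minor}
\log|v|^2\le F_t^*(v)\le F_t(v),\qquad\mbox{and}\quad
F_t^*(v)=F_t(v)\ \mbox{ if }\ \sigma_t^2\le e|v|^2.
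\end{equation}
The starred functions have three properties.
\begin{itemize}
\item[(a)] They satisfy the conclusions of Lemma~\ref{lem2} on every box.
Indeed, $|l_t^*|\le C(r_t^2+M_t)$ by \eqref{minor}. The first two derivatives of
$F_t^*$ are bounded on $H_+$ by $C(1+\zeta_t^2)$, so \eqref{three} holds with
$W_t=1+\zeta_t^2$. This factor is independent of $(M_t,\Delta_t)$, and therefore
Lemma~\ref{lem1} with $p=2$ suffices.
\item[(b)] With $y$ as in part (i),
$L^*(\theta)-L^*(\theta_0)=\E[\psi(y)-1-y]>0$ for $\theta\ne\theta_0$.
\item[(c)] By \eqref{minor}, $l_t^*=l_t$ in a random neighborhood of $\theta_0$,
so \eqref{score} holds for $l_t^*$.
\end{itemize}
Besides stationarity, ergodicity and $\kappa_4<\infty$, these are the only
properties of the criterion used in the preceding proof. Hence every sequence of
measurable minimizers $\theta_n^*$ of $J_n^*$ over $\Theta$ satisfies
\begin{equation}\label{star}
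m^{1/2}(\theta_n^*-\theta_0)\tolaw N(0,\Sigma(\theta_0)).
\end{equation}

Fix one such sequence, say the lexicographically smallest minimizers. When
$\theta_n^*\in K$, \eqref{norm} gives
$$
|\sigma_t(\theta_n^*)-\sigma_t|\le CM_t|\theta_n^*-\theta_0|,\qquad
|\wt\sigma_t(\theta_n^*)-\sigma_t(\theta_n^*)|\le\Delta_t.
$$
Take maxima over $n-m<t\le n$. Since $\E M_0^2<\infty$, we have
$m\P(M_0>\epsilon m^{1/2})\to0$ for each $\epsilon>0$. So
$\max_tM_t=o_p(m^{1/2})$, and the first maximum is $o_p(1)$ by \eqref{star}. The
second is needed only for $m=[n^\beta]$, in which case
$\E\max_t\Delta_t^2\le\sum_t\E\Delta_t^2\le Cmn^{2D-1}\to0$ by \eqref{avg}.

As $\sigma_t\ge\omega_0$, it follows from \eqref{minor} that
$J_n(\theta_n^*)=J_n^*(\theta_n^*)$ with probability tending to one. On this
event
$$
J_n^*(\theta_n)\le J_n(\theta_n)\le J_n(\theta_n^*)=J_n^*(\theta_n^*),
$$
so $\theta_n$ also minimizes $J_n^*$. Applying \eqref{star} to the minimizer
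that equals $\theta_n$ on this event and $\theta_n^*$ off it completes the
proof. \hfill$\Box$

\end{document}
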